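\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{Interacting Particle Systems on Growing Networks:\\ efficient joint inference at the critical sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint estimation of the network and the interaction kernel of a system of $N$ agents from $M$ trajectories. Lang, Wang, Lu and Maggioni proved that their ORALS estimator is asymptotically normal when $N$ is fixed. We construct a polynomial-time estimator that is asymptotically normal with the Cram\'er--Rao variance, with a finite-sample error bound that allows $N$ to grow. For a known noise level, a fixed basis, uniform coercivity and bounded mean-square drift, it needs $M\gg N\log N$ trajectories, or $M\gg N$ if each has one step. A minimax lower bound shows that this is impossible when $M\ll N$. In contrast, ORALS can lose a factor $N/4$ in variance, and the normal limit of both ORALS and the exact least squares estimator can fail throughout $N\log N\ll M\ll N^3/\log N$. A second estimator attains the minimax rate for the kernel and is asymptotically normal along a single trajectory.
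\end{abstract}

\tableofcontents

\section{Introduction}

In a multi-agent system on a network, a weight matrix records who influences whom, and an interaction kernel describes the form of that influence. When both are learned from trajectories, error bars are needed to decide whether an edge is present or whether a coefficient of the kernel vanishes.

Lang, Wang, Lu and Maggioni \cite{LWLM} formulated this joint inference problem. Their main theorem \cite[Theorem 3.7]{LWLM} is a central limit theorem for an estimator called ORALS, with the number of agents held fixed. It does not say whether the limiting variance is optimal, or how many trajectories a large network requires before the normal approximation can be used. This paper answers both questions.

\subsection{Problem setup}

We use the Euler--Maruyama model of that theorem. One step of the system is
\begin{equation}\label{eq:model}
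\Delta X^i=\Delta t\sum_{j\ne i}a_{ij}\Phi_c(X^j-X^i)+\sigma\sqrt{\Delta t}\,W^i,\quad i\in[N],
\qquad \Phi_\gamma=\sum_{k=1}^p\gamma_k\psi_k .
\end{equation}
Here $N\ge2$, $X^i\in\R^d$, and the $W^i$ are standard Gaussian vectors, independent of each other and of the past. The basis $\{\psi_k\}$ and the noise level $\sigma>0$ are known. Put $n=N-1$ and $a_i=(a_{ij})_{j\ne i}\in\R^n$. The unknown is $\theta=(\ba,c)$, where $c\in\R^p\setminus\{0\}$ and the stacked vector $\ba=(a_i)_i$ lies in
\[
\mathcal M=\{\ba:\ a_{ij}\ge0,\ |a_i|=1\text{ for all }i\}.
\]

The data are $M$ trajectories of $L$ steps each, and $T=L\Delta t$. They are either \emph{independent}, with initial law $\mu^{\otimes N}$ as in \cite{LWLM}, or consecutive pieces of a \emph{single trajectory}. Number the steps $t=1,\dots,ML$, one trajectory after another. Let $A_{i,t}\in\R^{d\times np}$ have columns $\psi_k(X^j-X^i)$, evaluated at the start of step $t$. With $Y_{i,t}=\Delta X^i/\Delta t$, the model reads
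\begin{equation}\label{eq:reg}
Y_{i,t}=A_{i,t}z_i+\bar\sigma W_{i,t},\qquad z_i=a_i\otimes c,\qquad \bar\sigma=\sigma/\sqrt{\Delta t}.
\end{equation}
We identify $a_i\otimes c$ with the matrix $a_ic^\top$, and we set
\[
Q_{i,m}=\frac1L\sum_{t\text{ in trajectory }m}A_{i,t}^\top A_{i,t},\qquad \Gamma_i=\E Q_{i,1},\qquad \tau^2=\frac{\sigma^2}{MT}.
\]
We write $\|v\|_\Gamma^2=v^\top\Gamma v$, $\|\cdot\|$ for the operator norm, and $\be_j$ for the coordinate vectors. The letters $C,c_0$ and the symbol $\lesssim$ involve only absolute positive constants, and $x\ll y$ means $x/y\to0$.

\paragraph{Problem statement.}
The tangent space of the constraints $|a_i|=1$ is $\cT=\{h=(\alpha,\gamma):\alpha_i\perp a_i,\ \gamma\in\R^p\}$. For independent trajectories, the Fisher information in the direction $h\in\cT$ and the Cram\'er--Rao standard deviation of $\langle u,\theta\rangle$ are
\begin{equation}\label{eq:CR}
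\mathcal I(h)=\tau^{-2}\sum_i\|\alpha_i\otimes c+a_i\otimes\gamma\|_{\Gamma_i}^2,
\qquad s(u)=\sup_{0\ne h\in\cT}\frac{\langle u,h\rangle}{\sqrt{\mathcal I(h)}} .
\end{equation}
We call $\widehat\theta$ \emph{efficient} if $\langle u,\widehat\theta-\theta\rangle/s(u)$ is asymptotically standard normal, uniformly over nonzero $u\in\cT$. We seek a computable efficient estimator that needs as few trajectories as possible when $N$ grows.

\subsection{Main results: efficiency and critical sample sizes}

The difficulty is that all agents share the kernel. Its natural standard error is therefore $(NM)^{-1/2}$, while fitting about $N$ weights per agent creates a bias of order $N/M$ that does not average out. This bias dominates until $M$ reaches order $N^3$. We remove it by estimating the quadratic term in each constraint $|a_i|=1$. The results are as follows, with all constants other than $N$ and $M$ held fixed.

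\begin{enumerate}
\item \emph{Efficiency on growing networks.} Our estimator is efficient when $M\gg N\log N$, and when $M\gg N$ if $L=1$ (Theorem \ref{thm:main}). The theorem is non-asymptotic, and it also allows $p$ to grow.
\item \emph{Optimality.} No estimator is uniformly efficient when $M\ll N$. If the mean-square drift is of order $N$, our condition becomes $M\gg N^2$, and this is also sharp (Theorem \ref{thm:lower}).
\item \emph{Separation from existing estimators.} ORALS can lose a factor $N/4$ in variance. Both ORALS and the global least squares minimizer can be dominated by bias for $N\log N\ll M\ll N^3/\log N$ (Proposition \ref{prop:orals}). Thus a convergence proof for alternating least squares would not yield Theorem \ref{thm:main}.
\item \emph{A single trajectory.} A spectral estimator attains the minimax rate for the kernel and is asymptotically normal without independence between trajectories (Theorem \ref{thm:spec}).
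\end{enumerate}

\subsection{Related work}

\paragraph{Learning the kernel and the network}
For homogeneous systems, convergence rates under coercivity are proved in \cite{LMT,WSL}. The closest work is \cite{LWLM}, from which we take the model, the coercivity condition, and the plan of estimating the products $z_i$ before factorizing them. Later papers give error bounds for several kernel types under a restricted isometry assumption \cite{LWLM2}, and identifiability in the presence of a local drift \cite{LGD}. We know of no earlier efficient limit theorem for this problem with growing $N$.

\paragraph{Regression with a predictable design}
The design in \eqref{eq:reg} depends on past noise. Online debiasing handles such dependence with predictable weights \cite{DMST,KDLMW}, and sequential estimation obtains exact normality by fixing the accumulated information \cite{LS}. Our auxiliary regression stage follows these two ideas. It uses a matrix form of Lindley's recursion \cite{Lin}, analysed by the trace method of \cite{AW}.

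\paragraph{Many nuisance parameters and low-rank matrices}
The bias above is an incidental parameter effect \cite{NS}. Our correction combines Le Cam's one-step method \cite[Section 5.7]{vdV}, separate samples for separate nuisance estimates \cite{NR}, and the splitting of a Gaussian observation into independent copies \cite{RY}. Debiased inference for matrix completion is developed in \cite{CFMY}. Rates with a linear and a quadratic noise term are known for unbalanced matrices observed entrywise \cite{CZ,CLCPC}. Our lower bound has that form, but it concerns regression data and nonnegative normalized rows, and it covers $M<N$.

\section{Two algorithms: spectral and corrected factorization}

Both algorithms begin by estimating the vectors $z_i$. All auxiliary random variables below are independent of each other and of the data. If a required inverse does not exist, the output is zero.

\subsection{The operator regression stage}\label{sec:or}

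The inputs are $\eps\in(0,1)$ and positive definite matrices $G_i$, which are lower bounds for the information in one trajectory. A forward pass records how much information is still missing. A backward pass combines the observations accordingly.

\smallskip\noindent\emph{Forward pass.}
For each trajectory draw a uniform shift in $\mathbb Z/L\mathbb Z$, and assign its $l$-th step to the class $l+\text{shift}$. Each class thus receives one step of each trajectory. For each agent $i$ and class $r$, initialize $R_{i,r}=(1-\eps)MI$. At a step $t$ of class $r$, update
\[
R_{i,r}\leftarrow\big(R_{i,r}-G_i^{-1/2}A_{i,t}^\top A_{i,t}G_i^{-1/2}\big)_+ ,
\]
where $(\cdot)_+$ sets negative eigenvalues to zero. Let $S_{i,t}$ be the value of $G_i^{1/2}(\sum_rR_{i,r})G_i^{1/2}$ after step $t$. Then
\begin{equation}\label{eq:SV}
S_{i,0}=(1-\eps)MLG_i,\qquad V_{i,t}:=S_{i,t}+A_{i,t}^\top A_{i,t}\succeq S_{i,t-1}\succeq0 .
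\end{equation}

\noindent\emph{Backward pass.}
Do the following for each agent, whose index we omit. With standard Gaussian vectors $g_t$, put $\zeta_{ML}=\bar\sigma S_{ML}^{1/2}g_{ML}$ and, for $t=ML,\dots,1$,
\begin{equation}\label{eq:back}
\zeta_{t-1}=S_{t-1}V_t^\dagger(\zeta_t+A_t^\top Y_t)+\bar\sigma\,(S_{t-1}-S_{t-1}V_t^\dagger S_{t-1})^{1/2}g_{t-1}.
\end{equation}
Here $\dagger$ is the pseudoinverse, and the square root exists by \eqref{eq:SV}. Return $\widetilde z_i=S_{i,0}^{-1}\zeta_{i,0}$ and the precision matrix $\Omega_i=S_{i,0}/\bar\sigma^2$.

\subsection{Spectral factorization}\label{sec:spec}

Suppose that $Z_i\in\R^{n\times p}$ estimates $a_ic^\top$ with noise variance $\nu^2$ in each entry. Stack these matrices into $Z\in\R^{Nn\times p}$. Let $\lambda_1$ be the top eigenvalue of $N^{-1}Z^\top Z-n\nu^2I$, with unit eigenvector $v$ signed so that $\one^\top Zv\ge0$. Return
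\[
\check c=\sqrt{\max(\lambda_1,0)}\;v,\qquad \check a_i=Z_i\check c/|\check c|^2 .
\]

\subsection{Corrected factorization}\label{sec:cor}

This algorithm is for independent trajectories.

\smallskip\noindent\emph{Step 1: regression.}
Let $\widehat\Gamma_i$ be the average of $Q_{i,m}$ over the first $\lceil\eps M\rceil$ trajectories. Run Section \ref{sec:or} on the remaining ones with $G_i=\widehat\Gamma_i/(1+\eps)$. Put $\nu^2=\max_i\|\Omega_i^{-1}\|$ and $\omega^2=\nu^2/\eps$.

\smallskip\noindent\emph{Step 2: four copies.}
Let $(f_1,\dots,f_4)=(\eps,\eps,\eps,1-3\eps)$. Draw $y_{i,r}\sim\cN(0,\Omega_i^{-1}/f_r)$ and put
\[
Z_i^{(r)}=\widetilde z_i+y_{i,r}-\sum_{r'}f_{r'}y_{i,r'} .
\]
For $r\le3$, add further Gaussian noise of covariance $\omega^2I-\Omega_i^{-1}/\eps$.

\smallskip\noindent\emph{Step 3: pilots.}
Let $c^0$ be the spectral estimator of $c$ from $Z^{(1)}$, with noise variance $\omega^2$. With $\omega_0=\omega/|c^0|$, put
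\begin{equation}\label{eq:beta}
a_i^0=\frac{Z_i^{(2)}c^0}{|c^0|^2},\qquad a_i^1=\frac{Z_i^{(3)}c^0}{|c^0|^2},\qquad
\beta_i=\frac{1+|a_i^0|^2-|a_i^0-a_i^1|^2+n\omega_0^2}{2}.
\end{equation}

\noindent\emph{Step 4: one linear solve.}
Return the solution $\widehat\theta=(\widehat\ba,\widehat c)$ of
\begin{equation}\label{eq:onestep}
\min_{\ba',c'}\ \sum_i\big\|Z_i^{(4)}-a_i'\otimes c^0-a_i^0\otimes(c'-c^0)\big\|_{\Omega_i}^2
\quad\text{subject to}\quad a_i^0\cdot a_i'=\beta_i,\ \ i\in[N].
\end{equation}
The standard error $s_0(u)$ is defined by \eqref{eq:CR}, with $a_i^0,c^0,\Omega_i$ in place of $a_i,c,\Gamma_i/\tau^2$, also in the definition of $\cT$.

\subsection{Algorithmic details}

\paragraph{The correction}
The constraint $|a_i|=1$ is equivalent to $2a_i^0\cdot a_i=1+|a_i^0|^2-|a_i^0-a_i|^2$. Linearizing it would discard the last term, which has the same sign in every row. In \eqref{eq:beta} that term is replaced by a nearly unbiased estimate, whose errors cancel across rows. We do not project $\widehat\ba$ onto $\mathcal M$, since a nonnegative estimate of a zero weight cannot have a centered normal limit.

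\paragraph{Computational complexity}
The regression stage takes $O(MLN^3p^2(Np+d))$ operations, counting an eigendecomposition at cubic cost. The factorization needs only standard linear algebra, so no nonconvex problem is solved iteratively. The method is randomized, and it costs more than ORALS.

\section{Theoretical guarantees}

We state the assumption, then the limit theorems, and then the lower bounds. All proofs are in Appendix \ref{app}.

\subsection{The coercivity condition}

Let $\cG_m$ be generated by the starting states of all steps in the first $m$ trajectories.

\begin{assumption}\label{ass}
There are $K,\kappa>0$ such that $\sum_k|\psi_k(x)|^2\le K$ for all $x$, and $\E[Q_{i,m}\mid\cG_{m-1}]\succeq\kappa I$ almost surely for all $i,m$.
\end{assumption}

For independent trajectories the second condition is $\Gamma_i\succeq\kappa I$. This is the consequence of kernel coercivity used to prove \cite[Theorem 3.7]{LWLM}; see Proposition 3.6(i) there. We write
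\[
b=NK/\kappa,\qquad \varrho=\kappa T|c|^2/\sigma^2
\]
for the effective dimension of one row and the signal-to-noise ratio of one trajectory. Taking traces shows that $b\ge Np$. The conditional variance argument of \cite{LWLM} shows that the noise often provides coercivity.

\begin{proposition}\label{prop:coer}
Let the basis be bounded.
\begin{itemize}
\item[(i)] Suppose the trajectories are independent, $L\ge2$, and no $\Phi_\gamma$ with $\gamma\ne0$ is almost everywhere constant. Then Assumption \ref{ass} holds for some $\kappa>0$.
\item[(ii)] Suppose the basis is $2\pi\mathbb Z^d$-periodic, and $\tr\operatorname{Cov}\Phi_\gamma(U)\ge\kappa_0|\gamma|^2$ for $U$ uniform on the torus, with $\kappa_0>0$. Let $q_0>0$ be the minimum density of the wrapped law $\cN(0,\sigma^2\Delta t\,I)$ relative to the uniform law. Then Assumption \ref{ass} holds with $\kappa=q_0\kappa_0/2$ for all $N,\ba,c$. This is true for independent trajectories with $L\ge2$, and for a single trajectory whose first step is discarded.
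\end{itemize}
\end{proposition}

The following auxiliary result lets us analyse the factorization in a Gaussian model.

\begin{proposition}\label{prop:gauss}
Under Assumption \ref{ass}, let $G_i$ be deterministic with $\kappa I\preceq G_i\preceq\E[Q_{i,m}\mid\cG_{m-1}]$ for all $m$. Then the joint law of $(\widetilde z_i)_i$ is within total variation distance
\[
\tfrac12\,b^2\sqrt{\varrho/\eps}\;e^{-\eps^2M/(4b)}
\]
of $\bigotimes_i\cN(z_i,\Omega_i^{-1})$, where $\Omega_i=(1-\eps)G_i/\tau^2$.
\end{proposition}

\subsection{Asymptotic normality and efficiency of the corrected estimator}

The largest eigenvalue of $\Gamma_i$ is often of order $N$, so we do not assume it is bounded. We use only a number $\Lambda$ such that, for all $i$ and $\gamma$,
\begin{equation}\label{eq:Lambda}
\sum_{j}\|\be_j\otimes\gamma\|_{\Gamma_i}^2\le\Lambda N|\gamma|^2,\qquad \|z_i\|_{\Gamma_i}^2\le\Lambda|c|^2 .
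\end{equation}
The first inequality always holds with $\Lambda=K$. The second bounds the mean-square drift of agent $i$. Both hold with $\Lambda=Kk$ if each agent is influenced by at most $k$ others.

\begin{theorem}\label{thm:main}
There are absolute constants $C,\eps_0>0$ with the following property. Let the trajectories be independent, and let Assumption \ref{ass} and \eqref{eq:Lambda} hold. Suppose that $0<\eps\le\eps_0$ and
\begin{equation}\label{eq:M}
M\ge C\eps^{-3}\,b\log\frac{b(1+\varrho)}{\eps},\qquad
M\ge\eps^{-7}\,\frac{\Lambda\,p(N+p)}{\kappa\varrho}.
\end{equation}
Then the estimator \eqref{eq:onestep} has the following properties.
\begin{itemize}
\item[(i)] For every nonzero $u\in\cT$,
\[
\sup_{x\in\R}\Big|\mathbb P\big(\langle u,\widehat\theta-\theta\rangle\le x\,s(u)\big)-\mathbb P\big(\cN(0,1)\le x\big)\Big|\le C\eps .
\]
The same holds with $s_0(u)$ in place of $s(u)$.
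\item[(ii)] For each $i$, with probability at least $1-C\eps$, the radial error satisfies
\[
|a_i\cdot(\widehat a_i-a_i)|\le C\eps\tau/(|c|\sqrt\Lambda).
\]
\item[(iii)] If $L=1$, Step 1 may instead use the ordinary least squares estimates $\widetilde z_i$, with $\Omega_i=\tau^{-2}M^{-1}\sum_mQ_{i,m}$. Then (i) and (ii) hold with the first condition in \eqref{eq:M} replaced by $M\ge C'\eps^{-3}Np$, where $C'$ depends only on $\mu$, the basis and $\kappa$.
\end{itemize}
\end{theorem}

Fix $p,K,\kappa,\varrho,\Lambda$. Taking $\eps=(N\log N/M)^{1/8}$ gives efficiency whenever $M\gg N\log N$. In (iii), taking $\eps=(N/M)^{1/8}$ gives efficiency whenever $M\gg N$. For fixed $N$ we obtain an efficient version of \cite[Theorem 3.7]{LWLM}.

Every linear functional of $c$ corresponds to some $u\in\cT$, so (i) gives computable confidence intervals for the kernel. For an edge weight, let $u$ be $\be_j-a_{ij}a_i$ in row $i$ and zero elsewhere. Taking $h=u$ in \eqref{eq:CR} gives
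\[
s(u)\ge\frac{\tau(1-a_{ij}^2)}{|c|(\sqrt K+\sqrt\Lambda)}.
\]
By (i) and (ii), $(\widehat a_{ij}-a_{ij})/s(u)$ is then asymptotically standard normal if $a_{ij}$ stays away from $1$. This includes absent edges.

\subsection{The spectral estimator and a single trajectory}

The next theorem needs neither independence nor \eqref{eq:Lambda}.

\begin{theorem}\label{thm:spec}
Under Assumption \ref{ass}, run Section \ref{sec:or} with $G_i=\kappa I$ and $\eps=1/2$. Apply Section \ref{sec:spec} to the output, with $\nu^2=2\tau^2/\kappa$. Put $\eta=b^2\sqrt\varrho\,e^{-M/(16b)}$.
\begin{itemize}
\item[(i)] For $x\ge0$, with probability at least $1-Ce^{-x}-\eta$,
\begin{equation}\label{eq:rate}
\min_\pm|\check c\pm c|^2\le C(p+x)\Big(\frac{\nu^2}{N}+\frac{\nu^4}{|c|^2}\Big).
\end{equation}
\item[(ii)] Along any sequence with $p$ and $c$ fixed, $\nu\to0$ and $\eta\to0$,
\[
\Sigma^{-1/2}(\check c-c)\xrightarrow{d}\cN(0,I_p),\qquad
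\Sigma=\frac{\nu^2}{N}I+\frac{\nu^4}{|c|^2}\Big(I-\frac{cc^\top}{2|c|^2}\Big).
\]
If also $N\to\infty$, then $|c|(\check a_{ij}-a_{ij})/\nu\xrightarrow{d}\cN(0,1)$ for every $i\ne j$.
\end{itemize}
\end{theorem}

\subsection{Critical sample sizes}

In this subsection $d=L=1$, the basis is $2\pi$-periodic, and $\mu$ is uniform on $[0,2\pi)$. In asymptotic statements $\sigma$ and $T$ are fixed. Estimators may be randomized.

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(i)] Let $p\ge2$, and let $\psi=(\psi_1,\dots,\psi_p)$ be a Borel map into the sphere of radius $\sqrt p$ that carries $\mu$ to the uniform law. Then $\Gamma_i=I$, $K=p$ and $\kappa=\Lambda=1$. For all $N,M,\sigma$ and every estimator $\widehat c$, there are $\ba\in\mathcal M$ and a unit vector $c$ with
\[
\mathbb P\Big(\min_\pm|\widehat c\pm c|^2\ge c_0\min\Big\{1,\frac{p\tau^2}{N}+p\tau^4\Big\}\Big)\ge\frac18 .
\]
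\item[(ii)] Let $p=1$ and $\psi(x)=2^{-1/2}+\sin x$. Then $\Gamma_i=\frac12(I+\one\one^\top)$, and one can take $\kappa=1/2$ and $\Lambda=N/2$. If $N\ll M\ll N^2$, then for every sequence of estimators there are parameters with $c\to1$ at which, eventually,
\[
\mathbb P(|\widehat c-c|\ge c_0\tau^2)\ge1/4,
\]
although the Cram\'er--Rao standard deviation of $c$ is $o(\tau^2)$.
\end{itemize}
\end{theorem}

In (i), each coordinate of $c$ has Cram\'er--Rao variance $\tau^2/N$. For fixed $p$ and $M\ll N$, no estimator attains even this order uniformly. The bound also matches \eqref{eq:rate} when $\eta$ is small and the rate is below one. For one-step data, the condition $M\gg\Lambda N$ of Theorem \ref{thm:main}(iii) is therefore sharp both at $\Lambda\asymp1$ and at $\Lambda\asymp N$.

We now turn to the estimators of \cite{LWLM}. For $p=1$ and a positive starting value, ORALS returns $c^{\rm OR}=N^{-1}\sum_i|(\widehat z_i)_+|$. Here $\widehat z_i$ is the ordinary least squares estimate, and the positive part is taken entrywise. Let $c^{\rm LS}$ be the kernel coefficient of any global minimizer of $\sum_{i,t}|Y_{i,t}-A_{i,t}(a_i'\otimes c')|^2$ over $\mathcal M\times\R$. This minimizer is the target of alternating least squares.

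\begin{proposition}\label{prop:orals}
\begin{itemize}
\item[(i)] Take the basis of Theorem \ref{thm:lower}(ii), $c=1$, and a fixed even $N$. There is a network for which the asymptotic variance of $c^{\rm OR}$ is more than $N/4$ times the Cram\'er--Rao variance.
\item[(ii)] Let $\psi=\sqrt2\sin$, $c=1$ and $a_{ij}=n^{-1/2}$, so that $K=2$ and $\kappa=\Lambda=1$. If $N\log N\ll M\ll N^3/\log N$, then $c^{\rm OR}$ and $c^{\rm LS}$ both equal $1+(\frac12+o_P(1))N\tau^2$. Their errors, divided by the Cram\'er--Rao standard deviation $\tau/\sqrt N$, tend to infinity in probability.
\end{itemize}
\end{proposition}

\section{Application: the Kuramoto model with a phase lag}

Let $\Phi(x)=J\sin(x+\phi)$, with unknown coupling $J>0$ and lag $\phi$. The basis $\sqrt2(\sin,\cos)$ is the case $p=2$ of Theorem \ref{thm:lower}(i). For one-step experiments with uniform initial phases, $\kappa=\Lambda=1$ on every network. The coupling and the lag can therefore be estimated efficiently when $M/N\to\infty$. When $M/N\to0$, no estimator of the lag is efficient uniformly over networks, even if $J$ is known.

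Now suppose that only one run is available. Take $L=1$, so that $M$ counts time steps. Proposition \ref{prop:coer}(ii) applies with $\kappa_0=1$. For fixed $\sigma$ and $\Delta t$, Theorem \ref{thm:spec} gives normal limits for the kernel and for each edge weight when $N\to\infty$ and $M\gg N\log N$. This holds for every network and every initial state. The constant $q_0$ deteriorates rapidly as $\sigma^2\Delta t\to0$.

\section{Conclusion}

Under uniform coercivity and bounded mean-square drift, the number of trajectories needed for efficient joint inference is linear in $N$, up to one logarithm. Least squares can need nearly $N^3$. Several limitations remain. We assume that $\sigma$ is known, which ORALS does not require. As in \cite[Theorem 3.7]{LWLM}, the data follow the Euler--Maruyama model without observation noise. The logarithm is removed only for $L=1$, and we do not claim that the powers of $p$ and $\eps$ in \eqref{eq:M} are optimal.

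\appendix
\section{Theoretical analysis}\label{app}

We use two standard inequalities. First, if $B_1,\dots,B_m$ are independent $k\times k$ matrices with $0\preceq B_l\preceq bI$ and $\E B_l=I$, then \cite[Theorem 1.1]{Tropp} gives
\begin{equation}\label{eq:chernoff}
\mathbb P\Big(\Big\|\frac1m\sum_lB_l-I\Big\|>\eps\Big)\le2k\,e^{-\eps^2m/(3b)},\qquad 0<\eps\le1 .
\end{equation}
Second, if $G$ is a standard Gaussian $m\times p$ matrix, then \cite[Theorem 4.6.1]{Ver} gives, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:wishart}
\|G^\top G-mI\|\lesssim\sqrt{m(p+x)}+p+x .
\end{equation}

\subsection{Coercivity and the operator regression stage}

\begin{proof}[Proof of Proposition \ref{prop:coer}]
Consider a state $X$ produced by a step of \eqref{eq:model}, and condition on the earlier states and on $X^i$. The $X^j$ with $j\ne i$ are then independent Gaussians of covariance $\sigma^2\Delta t\,I$. For $v=(v_j)_j\in\R^{np}$, the conditional expectation therefore satisfies
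\[
\E\Big|\sum_j\Phi_{v_j}(X^j-X^i)\Big|^2\ge\sum_j\inf_{y\in\R^d}\E|\Phi_{v_j}(X^j-X^i)-y|^2 .
\]
In (i), the right side is positive for $v\ne0$, so $\Gamma_i$ is positive definite. In (ii), it is at least $q_0\kappa_0|v|^2$. This bound applies to at least half of the steps of each trajectory, and the other steps contribute positive semidefinite terms.
\end{proof}

\begin{lemma}\label{lem:GT}
For $R,B\succeq0$ and $\lambda>0$,
\[
\tr\big(e^{\lambda(R-B)_+}-I\big)\le\tr\big[(e^{\lambda R}-I)e^{-\lambda B}\big].
\]
\end{lemma}

\begin{proof}
Let $x_k$ and $y_k$ be the ordered eigenvalues of $R-B$ and $-B$. Weyl's inequality gives $\min(x_k,0)\ge y_k$. The left side equals
\[
\sum_k\big(e^{\lambda x_k}-e^{\lambda\min(x_k,0)}\big)\le\tr e^{\lambda(R-B)}-\tr e^{-\lambda B}.
\]
Now apply the Golden--Thompson inequality $\tr e^{\lambda(R-B)}\le\tr(e^{\lambda R}e^{-\lambda B})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
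\emph{The forward pass.} Fix an agent and a class. Let $B$ be the matrix subtracted from $R=R_{i,r}$ in trajectory $m$. Then $0\preceq B\preceq bI$. Since the shift is uniform, the mean of $B$ given $\cG_{m-1}$ and the earlier shifts is at least $I$.

Take $\lambda=\eps/b$. Convexity gives $e^{-\lambda B}\preceq I-(1-e^{-\eps})B/b$. By Lemma \ref{lem:GT}, each trajectory multiplies $\E\tr(e^{\lambda R}-I)$ by at most $1-(1-e^{-\eps})/b$. The final value of $R$ therefore satisfies
\begin{equation}\label{eq:deficit}
\E\tr R\le\frac{np}{\lambda}\exp\Big(\frac Mb\big[\eps(1-\eps)-(1-e^{-\eps})\big]\Big)\le\frac{b^2}{\eps}e^{-\eps^2M/(2b)} .
\end{equation}

\emph{The backward pass.} Stack the agents, so that $S_t,V_t,A_t$ become block diagonal. Let $\cF_t$ be generated by all shifts, the noises of the steps up to $t$, and the starting states of the steps up to $\min(t+1,ML)$. Then $A_t,S_t,V_t$ are $\cF_{t-1}$-measurable, and $W_t$ is independent of $\cF_{t-1}$.

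Let $\zeta_t^*$ follow \eqref{eq:back} from the terminal value $\zeta_{ML}+S_{ML}z$. We claim that, given $\cF_t$, it has law $\cN(S_tz,\bar\sigma^2S_t)$. This is clear for $t=ML$. Suppose it holds at $t$. This conditional law is $\cF_{t-1}$-measurable, so $\zeta_t^*$ and $W_t$ are independent given $\cF_{t-1}$. Hence, given $\cF_{t-1}$,
\[
\zeta_t^*+A_t^\top Y_t\sim\cN(V_tz,\bar\sigma^2V_t).
\]
By \eqref{eq:SV} we have $S_{t-1}V_t^\dagger V_t=S_{t-1}$, and \eqref{eq:back} gives the claim at $t-1$. Thus $S_0^{-1}\zeta_0^*$ has exactly the stated product law.

Given the data and the shifts, the Kullback--Leibler divergence between the two terminal values is $z^\top S_{ML}z/(2\bar\sigma^2)$. Also $z_i^\top G_iz_i\le NK|c|^2$. By data processing and \eqref{eq:deficit}, the divergence between the laws of $\zeta_0$ and $\zeta_0^*$ is at most
\[
\frac{L}{2\bar\sigma^2}\,N^2K|c|^2\,\frac{b^2}{\eps}e^{-\eps^2M/(2b)}\le\frac{\varrho b^4}{2\eps}e^{-\eps^2M/(2b)} .
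\]
Pinsker's inequality finishes the proof.
\end{proof}

\subsection{The spectral estimator}

\begin{lemma}\label{lem:spec}
Let $Z=\ba c^\top+\nu G$, with $\ba\in\mathcal M$ and $G$ standard Gaussian. Then \eqref{eq:rate} holds with probability at least $1-Ce^{-x}$. Outside an event of probability at most $4p\nu^2/|c|^2$, if $\min_\pm|\check c\pm c|\le|c|/2$, then this minimum equals $|\check c-c|$.
\end{lemma}

\begin{proof}
With $g=G^\top\ba/\sqrt N\sim\cN(0,I_p)$, we have $N^{-1}Z^\top Z-n\nu^2I=cc^\top+E$, where
\begin{equation}\label{eq:E}
E=\frac{\nu}{\sqrt N}(cg^\top+gc^\top)+\frac{\nu^2}{N}(G^\top G-NnI).
\end{equation}
Put $r=\nu\sqrt{(p+x)/N}$. By \eqref{eq:wishart} and a Gaussian tail bound, with probability at least $1-Ce^{-x}$,
\[
\|E\|\lesssim|c|r+r^2+\nu^2\sqrt{p+x}.
\]
Weyl's inequality gives $\|cc^\top+E-\check c\check c^\top\|\le\|E\|$. Hence
\[
|\check c-c|\,|\check c+c|\le2\|\check c\check c^\top-cc^\top\|\le4\|E\|.
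\]
If $y$ is the smaller factor on the left, the larger is at least $\max(y,|c|)$. Considering the cases $y\le r$ and $y>r$ gives $y\lesssim r+\nu^2\sqrt{p+x}/|c|$, which is \eqref{eq:rate}.

For the sign, $Z^\top\one/N=(\|\ba\|_1/N)c+\nu\sqrt{n/N}\,g'$ with $g'$ standard Gaussian, and $\|\ba\|_1\ge N$. By Markov's inequality, $\nu|g'|\le|c|/2$ outside an event of the stated probability. Then $Z^\top\one$ is within an angle $\pi/6$ of $c$. So is every vector within distance $|c|/2$ of $c$. The sign rule therefore selects that vector.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
By Proposition \ref{prop:gauss}, we may work in the model of Lemma \ref{lem:spec} at a cost $\eta$ in probability. This proves (i).

In (ii), the sign is correct with probability tending to one. Let $\bar c=c/|c|$ and $P=\bar c\bar c^\top$. First-order perturbation of a simple eigenvalue gives
\[
\check c-c=|c|^{-1}(I-P/2)E\bar c+O(\|E\|^2/|c|^3).
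\]
Since $(I-P/2)(I+P)=I$, substituting \eqref{eq:E} yields
\[
\check c-c=\frac{\nu}{\sqrt N}g+\frac{\nu^2}{|c|}(I-P/2)\frac{(G^\top G-NnI)\bar c}{N}+o_P\Big(\frac\nu{\sqrt N}+\nu^2\Big).
\]
It suffices to treat subsequences on which $N$ is bounded or tends to infinity. In the first case the second term is negligible. In the second case, $G^\top G-gg^\top$ is a Wishart matrix with $Nn-1$ degrees of freedom, independent of $g$. By the central limit theorem, $(G^\top G-NnI)\bar c/N$ tends to $\cN(0,I+P)$, independently of $g$. This gives the covariance $\Sigma$.

Finally, if $N\to\infty$ then $\check c-c=o_P(\nu)$. Hence $\check a_{ij}-a_{ij}=\nu(G\bar c)_{ij}/|c|+o_P(\nu)$.
\end{proof}

\subsection{Efficiency of the corrected estimator}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Reduction to Gaussian data.}
We first show that, at a cost $C\eps$ in probability, we may take the $\widetilde z_i$ to be independent $\cN(z_i,\Omega_i^{-1})$ vectors, with fixed matrices satisfying
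\begin{equation}\label{eq:sand}
(1-5\eps)\Gamma_i\preceq\tau^2\Omega_i\preceq(1+5\eps)\Gamma_i .
\end{equation}
By \eqref{eq:chernoff} and \eqref{eq:M}, we have $(1-2\eps)\Gamma_i\preceq G_i\preceq\Gamma_i$ for all $i$ with probability at least $1-\eps$. Condition on the first $\lceil\eps M\rceil\le2\eps M$ trajectories. Then \eqref{eq:sand} holds. Proposition \ref{prop:gauss}, applied with $\kappa/2$ to the remaining trajectories, has error at most $\eps$.

In case (iii), the least squares estimates are exactly independent $\cN(z_i,\Omega_i^{-1})$ vectors given the initial states, so only \eqref{eq:sand} needs proof. Let $m_\gamma(x)=\int\Phi_\gamma(y-x)\,\mu(dy)$ and write
\[
A_{i,t}v=m_{\sum_jv_j}(X^i)+\sum_j\big[\Phi_{v_j}(X^j-X^i)-m_{v_j}(X^i)\big].
\]
The two terms are orthogonal in $L^2$. On the finite-dimensional space $\{m_\gamma\}$, the norms of $L^\infty(\mu)$ and $L^2(\mu)$ are equivalent. So the first term is bounded by a constant times $\|v\|_{\Gamma_i}$. Given $X^i$, the second term is a sum of independent centered vectors bounded by $2\sqrt K|v_j|$.

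By Hoeffding's inequality and coercivity, $|A_{i,t}v|$ is therefore sub-Gaussian with norm at most $C_1\|v\|_{\Gamma_i}$. Bernstein's inequality on a $1/4$-net gives \eqref{eq:sand} outside an event of probability $2N9^{Np}e^{-\eps^2M/C_2}$. The constants $C_1,C_2$ depend only on $\mu$, the basis and $\kappa$. This probability is at most $\eps$ when $C'$ is large.

\smallskip\emph{Normalization.}
The factorization is equivariant under rescaling. We may thus assume $|c|=1$, replacing $\tau$ by $\tau/|c|$. Put $\chi=4\Lambda/\kappa\ge1$. We have $\Omega_i\succeq\nu^{-2}I$ and $\nu^2\le2\tau^2/\kappa$. From \eqref{eq:Lambda}, \eqref{eq:M} and \eqref{eq:sand},
\begin{equation}\label{eq:chi}
\sum_j\|\be_j\otimes\gamma\|_{\Omega_i}^2\le\frac{\chi N|\gamma|^2}{\nu^2},\qquad
\|z_i\|_{\Omega_i}^2\le\frac{\chi}{\nu^2},\qquad
\chi p(N+p)\nu^2\le8\eps^7 .
\end{equation}
By Cauchy--Schwarz, the first bound implies
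\begin{equation}\label{eq:rankone}
\|\alpha_i\otimes\gamma\|_{\Omega_i}^2\le\chi N|\alpha_i|^2|\gamma|^2/\nu^2 .
\end{equation}
A covariance computation shows that the four copies $Z^{(r)}$ are independent with mean $z$. The first three have covariance $\omega^2I$. The errors $\xi_i=Z_i^{(4)}-z_i$ have covariance $\Omega_i^{-1}/(1-3\eps)$. We write $\|\cdot\|_\Omega^2=\sum_i\|\cdot\|_{\Omega_i}^2$.

\smallskip\emph{The kernel pilot.}
Let $\delta=c^0-c$ and $r^2=(N+p)\nu^2/(\eps^2N)$. By \eqref{eq:chi}, $(N+p)\omega^2\le8\eps^6$. Apply Lemma \ref{lem:spec} with noise level $\omega$ and $p+x=p/\eps$. With probability at least $1-C\eps$, the sign is correct and
\begin{equation}\label{eq:pilot}
|\delta|^2\lesssim\frac{p\nu^2}{\eps^2N},\qquad |\delta|^2+\omega^2\lesssim r^2,\qquad \chi Npr^2\lesssim\eps^5 .
\end{equation}
Fix such a $c^0$. Then $|c^0|\ge1/2$ and $\chi N|\delta|^2\lesssim\eps^5$. By \eqref{eq:chi} and \eqref{eq:rankone},
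\begin{equation}\label{eq:drift}
\|a_i\otimes c^0\|_{\Omega_i}^2\lesssim\chi/\nu^2 .
\end{equation}

\emph{The network pilots.}
Let $\lambda=c\cdot c^0/|c^0|^2$, so that $|\lambda-1|\le2|\delta|$. There are independent standard Gaussian vectors $g_i,g_i'\in\R^n$ with
\[
x_i:=a_i^0-a_i=(\lambda-1)a_i+\omega_0g_i,\qquad a_i^0-a_i^1=\omega_0(g_i-g_i').
\]
By \eqref{eq:beta}, $\beta_i-a_i^0\cdot a_i=\frac12(|x_i|^2-\omega_0^2|g_i-g_i'|^2+n\omega_0^2)=\eta_i+\eta_i'$, where
\[
\eta_i=\tfrac12(\lambda-1)^2+(\lambda-1)\omega_0\,a_i\cdot g_i,\qquad
\eta_i'=\omega_0^2\big[g_i\cdot g_i'-\tfrac12(|g_i'|^2-n)\big].
\]
Since $\E x_ix_i^\top\preceq Cr^2I$, \eqref{eq:chi} gives $\E\|x_i\otimes\gamma\|_{\Omega_i}^2\lesssim\chi Nr^2|\gamma|^2/\nu^2$. Also $\E\max_i|g_i|^2\lesssim N$ and $\E\eta_i^2\lesssim|\delta|^2r^2$. Consider the four inequalities
\begin{equation}\label{eq:good}
\begin{aligned}
\sum_i\|x_i\otimes\delta\|_{\Omega_i}^2&\le\eps^2,&
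\sum_i\sum_{k=1}^p\|x_i\otimes\be_k\|_{\Omega_i}^2&\le\frac{\eps^2N}{\nu^2},\\
\max_i\big(|x_i|^2+\omega_0^2|g_i|^2\big)&\le\frac{\eps^4}{\chi},\qquad&
\sum_i\eta_i^2&\le\frac{\eps^2\nu^2}{\chi}.
\end{aligned}
\end{equation}
By \eqref{eq:pilot}, the expectations of the left sides are at most constant multiples of $\eps^3$, $\eps^5N/\nu^2$, $\eps^5/\chi$ and $\eps^3\nu^2/\chi$, respectively. By Markov's inequality, \eqref{eq:good} holds with probability at least $1-C\eps$.

Fix such vectors $g_i$. Then $a_i^0\cdot a_i\ge1/2$, and the $\eta_i'$ are independent and centered, with
\begin{equation}\label{eq:var}
\operatorname{Var}\eta_i'=\omega_0^4(|g_i|^2+n/2)\lesssim\eps^3\nu^2/\chi .
\end{equation}

\emph{The error of the linear solve.}
For $h=(\alpha,\gamma)$, put
\[
(Dh)_i=\alpha_i\otimes c+a_i\otimes\gamma,\qquad (D_0h)_i=\alpha_i\otimes c^0+a_i^0\otimes\gamma,\qquad
\cT_0=\{h:\alpha_i\perp a_i^0\text{ for all }i\}.
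\]
The two summands of $Dh$ are orthogonal when $h\in\cT$, and those of $D_0h$ are orthogonal when $h\in\cT_0$. Hence
\begin{equation}\label{eq:inj}
\sum_i|\alpha_i|^2+N|\gamma|^2\lesssim
\begin{cases}\nu^2\|Dh\|_\Omega^2,&h\in\cT,\\ \nu^2\|D_0h\|_\Omega^2,&h\in\cT_0.\end{cases}
\end{equation}

Let $t_i=(\eta_i+\eta_i')/(a_i^0\cdot a_i)$. The feasible points of \eqref{eq:onestep} are exactly $a_i'=a_i+t_ia_i+\alpha_i$, $c'=c+\gamma$, with $h\in\cT_0$. Since
\[
z_i=a_i\otimes c^0+a_i^0\otimes(c-c^0)+x_i\otimes\delta,
\]
the objective equals $\|\xi+y-D_0h\|_\Omega^2$, where $y_i=x_i\otimes\delta-t_i\,a_i\otimes c^0$. Let $\widehat h=(\widehat\alpha,\widehat\gamma)$ be its minimizer, which is unique by \eqref{eq:inj}.

Let $u$ be any vector, possibly depending on $c^0$ and the $g_i$. By the definition of $s_0(u)$, there is $w\in D_0\cT_0$ with $\|w\|_\Omega=1$ and $\langle u,h\rangle=s_0(u)\langle w,D_0h\rangle_\Omega$ for all $h\in\cT_0$. The normal equations give
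\begin{equation}\label{eq:dec}
\langle u,\widehat h\rangle=s_0(u)\big(\langle w,\xi\rangle_\Omega+\langle w,y\rangle_\Omega\big).
\end{equation}
The vector $w$ does not depend on $\xi$ or on the $g_i'$. So $\langle w,\xi\rangle_\Omega$ has law $\cN(0,1/(1-3\eps))$.

By \eqref{eq:drift} and \eqref{eq:good}, the terms of $y$ containing $x_i\otimes\delta$ and $\eta_i$ have total $\Omega$-norm at most $C\eps$. The terms containing $\eta_i'$ contribute a sum of independent centered variables to $\langle w,y\rangle_\Omega$. By \eqref{eq:drift} and \eqref{eq:var}, its variance is at most $C\eps^3\sum_i\|w_i\|_{\Omega_i}^2=C\eps^3$. Chebyshev's inequality yields
\begin{equation}\label{eq:rem}
\mathbb P\big(|\langle w,y\rangle_\Omega|>C\eps\big)\le C\eps .
\end{equation}

\emph{The variance.}
Now let $u\in\cT$. Then $\langle u,\widehat\theta-\theta\rangle=\langle u,\widehat h\rangle$. Define $h\mapsto h'$ by
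\[
\alpha_i'=\alpha_i-\frac{x_i\cdot\alpha_i}{a_i^0\cdot a_i}\,a_i,\qquad\gamma'=\gamma .
\]
This is a bijection from $\cT$ to $\cT_0$ that preserves $\langle u,h\rangle$. Moreover,
\[
(D_0h'-Dh)_i=\alpha_i\otimes\delta+x_i\otimes\gamma-\frac{x_i\cdot\alpha_i}{a_i^0\cdot a_i}\,a_i\otimes c^0 .
\]
By \eqref{eq:rankone}, \eqref{eq:drift}, \eqref{eq:good} and \eqref{eq:inj},
\[
\|D_0h'-Dh\|_\Omega^2\lesssim\frac{\chi N|\delta|^2+\eps^4}{\nu^2}\sum_i|\alpha_i|^2+\frac{\eps^2N}{\nu^2}|\gamma|^2\lesssim\eps^2\|Dh\|_\Omega^2 .
\]
Together with \eqref{eq:sand}, this gives $|s_0(u)/s(u)-1|\le C\eps$. Shifting a standard normal variable by $O(\eps)$, or multiplying it by $1+O(\eps)$, changes its distribution function by $O(\eps)$ uniformly. So \eqref{eq:dec} and \eqref{eq:rem} prove both versions of (i).

\smallskip\emph{The radial error.}
Since $\widehat\alpha_i\perp a_i^0$, we have $a_i\cdot(\widehat a_i-a_i)=t_i-x_i\cdot\widehat\alpha_i$. By \eqref{eq:good} and \eqref{eq:var}, $|t_i|\lesssim\eps\nu/\sqrt\chi$ with probability at least $1-C\eps$. Apply \eqref{eq:dec} to the functional $h\mapsto x_i\cdot\alpha_i$. For it, \eqref{eq:inj} gives $s_0\lesssim\nu|x_i|\le\eps^2\nu/\sqrt\chi$. Hence $|x_i\cdot\widehat\alpha_i|\lesssim\eps\nu/\sqrt\chi$ with probability at least $1-C\eps$. As $\nu^2/\chi\le\tau^2/\Lambda$, this proves (ii).
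\end{proof}

\subsection{Lower bounds and comparison with least squares}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Let $k=\lceil24/\tau^2\rceil$. We construct a prior on $\ba$ under which the Fisher information for $c$, along any unit-speed great circle, is at most
\begin{equation}\label{eq:Istar}
I_*=24\min(N,k)/\tau^2 .
\end{equation}
If $k>n$, any fixed network will do, since it has information $N/\tau^2$.

Suppose $k\le n$. In each row, fix $k$ disjoint groups of $q=\lfloor n/k\rfloor\ge N/(4k)$ indices. Choose one index $J_g$ uniformly from each group $g$ and give it weight $k^{-1/2}$. All other weights are zero. The choices are independent across groups and rows. Given the initial states, the rows of the data are independent, so their informations add.

\smallskip\emph{The information in one row.}
Fix a row $i$ and write $a=a_i$. The vectors $\psi_{jm}=\psi(X^{j,m}-X^{i,m})$ are independent and uniform on the sphere. Put $U_j=(c\cdot\psi_{jm})_m\in\R^M$. The responses are $Y=\sum_ja_jU_j+\bar\sigma W$, where $\bar\sigma^2=M\tau^2$. The score in a unit direction $h\perp c$ is
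\[
\bar\sigma^{-1}\sum_{j,m}(h\cdot\psi_{jm})\,\E[a_jW_m\mid Y,U].
\]
Given $(U,a,W)$, the variables $h\cdot\psi_{jm}$ are independent and centered, with variance at most $p/(p-1)\le2$. Let $\bar a=\E[a\mid Y,U]$. Since $a_j\ge0$, Cauchy--Schwarz gives
\[
\E[a_jW_m\mid Y,U]^2\le\bar a_j\,\E[a_jW_m^2\mid Y,U].
\]
Using $\E|W|^4\le3M^2$, the information in the row is at most
\begin{equation}\label{eq:rowinfo}
\frac{2}{\bar\sigma^2}\,\E\big[(\bar a\cdot a)|W|^2\big]\le\frac{2\sqrt3}{\tau^2}\big(\E(\bar a\cdot a)^2\big)^{1/2}.
\end{equation}

\emph{The overlap.}
Let $P_g$ be the law of $J_g$ given $(Y,U)$, so that $\bar a\cdot a=k^{-1}\sum_gP_g(J_g)$. Let $P_g'$ be the law of $J_g$ when the indices of the other groups are also given. Jensen's inequality yields
\[
\E P_g(J_g)^2=\E\sum_jP_g(j)^3\le\E\sum_jP_g'(j)^3=\E P_g'(J_g)^2 .
\]
For $j$ in group $g$, put $v_j=(U_{J_g}-U_j)/(\bar\sigma\sqrt k)$. Bayes' formula gives
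\[
P_g'(J_g)^{-1}=\sum_j\exp\big(-|v_j|^2/2-v_j\cdot W\big).
\]
Convexity of $x\mapsto x^{-2}$, followed by integration over $W$, gives $\E P_g'(J_g)^2\le q^{-3}\sum_j\E e^{3|v_j|^2}$.

A standard Gaussian vector in $\R^p$ is $\psi_{jm}$ times an independent scalar with second moment one. So the even moments of the symmetric variable $c\cdot\psi_{jm}$ are at most those of $\cN(0,1)$. Therefore
\[
\E e^{3|v_j|^2}\le\Big(1-\frac{12}{M\tau^2k}\Big)^{-M/2}\le\Big(1-\frac1{2M}\Big)^{-M/2}\le\sqrt2 .
\]
It follows that $\E(\bar a\cdot a)^2\le\sqrt2/q^2$, and \eqref{eq:rowinfo} is at most $6/(q\tau^2)$. Summing over rows proves \eqref{eq:Istar}.

\smallskip\emph{From information to risk.}
Let $t=\min\{1/(2\sqrt{p-1}),\,1/(\pi\sqrt{I_*})\}$. Consider the unit vectors
\[
c_v=\big(\sqrt{1-(p-1)t^2},\ tv\big),\qquad v\in\{\pm1\}^{p-1}.
\]
Two that differ in one sign are joined by an arc of length at most $\pi t$. The square roots of their mixture densities are thus within $L^2$ distance $\pi t\sqrt{I_*}/2\le1/2$. So their total variation distance is at most $1/2$.

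We conclude by Assouad's argument. Under a uniform $v$, any guess of a given sign is wrong with probability at least $1/4$. Hence at least $(p-1)/8$ signs are wrong with probability at least $1/8$. Flip $\widehat c$ so that its first coordinate is nonnegative, and use its other signs as guesses. On that event, $|\widehat c-c_v|^2\ge(p-1)t^2/8$ and $|\widehat c+c_v|^2\ge3/4$. Finally,
\[
(p-1)t^2\gtrsim\min\{1,p/I_*\}\gtrsim\min\{1,\ p\tau^2/N+p\tau^4\}.
\]
Some parameter in the support of the prior attains at least the average probability.
\end{proof}

In the remaining proofs $p=1$. Put $v_i=a_i^\top\Gamma_i^{-1}a_i$ and $\overline\Gamma_i=M^{-1}\sum_mQ_{i,m}$. Minimizing $\mathcal I(h)$ over $\alpha$ shows that the Cram\'er--Rao variance of $c$ is $\tau^2/\sum_iv_i^{-1}$. For $\Gamma_i=\frac12(I+\one\one^\top)$,
\begin{equation}\label{eq:vi}
v_i=2\big(1-(\one\cdot a_i)^2/N\big).
\end{equation}

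\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Let $k=\lfloor n/2\rfloor$, and let $H$ have columns $\be_{2l-1}-\be_{2l}$ for $l\le k$. Then $H^\top\Gamma_iH=I$. Put $t^2=\tau^2/(2N)$. We compare $z_i=\one/\sqrt n$, for which $c=1$, with the mixture
\[
z_i=\one/\sqrt n+tHw_i,
\]
where the $w_i$ are independent and uniform on $\{\pm1\}^k$. For large $M$ these alternatives are admissible, and they all have $c=\sqrt{1+2kt^2}$. Thus $c-1\asymp\tau^2$.

By the net bound in the proof of Theorem \ref{thm:main}(iii), $\overline\Gamma_i\preceq2\Gamma_i$ for all $i$ with probability tending to one. Given such initial states, the second moment of the likelihood ratio is
\[
\prod_i\E\exp\big(t^2\tau^{-2}\,w_i^\top H^\top\overline\Gamma_iHw_i'\big)\le\exp(2Nkt^4/\tau^4)\le e^{1/4},
\]
where $w_i'$ is an independent copy of $w_i$. The total variation distance is therefore eventually below $1/2$, and Le Cam's two-point argument gives the probability bound. At all these parameters, \eqref{eq:vi} gives $v_i=O(1/N+\tau^2)$. The Cram\'er--Rao variance is thus $O(\tau^2/N^2+\tau^4/N)=o(\tau^4)$.
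\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:orals}]
(i) By the delta method, $c^{\rm OR}$ has asymptotic variance $\tau^2N^{-2}\sum_iv_i$. Let half of the rows equal $\one/\sqrt n$, and let the others have a single edge. By \eqref{eq:vi}, $v_i$ equals $2/N$ or $2n/N$, respectively. The ratio of the two variances is
\[
N^{-2}\sum_iv_i\sum_iv_i^{-1}=\frac{N^2}{4n}>\frac N4 .
\]

(ii) Here $\Gamma_i=I$. By \eqref{eq:chernoff},
\[
\delta:=\max_i\|\overline\Gamma_i-I\|=O_P\big(\sqrt{N\log N/M}\big)=o_P(1).
\]
Given the initial states, the errors $\xi_i=\widehat z_i-a_i$ are independent $\cN(0,\tau^2\overline\Gamma_i^{-1})$ vectors. Their largest entry is $O_P(\tau\sqrt{\log N})=o_P(N^{-1/2})$ in absolute value. So all entries of all $\widehat z_i$ are positive with probability tending to one. Uniformly in $i$,
\[
|\widehat z_i|=1+a_i\cdot\xi_i+\big(\tfrac12+o_P(1)\big)\,|\xi_i-(a_i\cdot\xi_i)a_i|^2 .
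\]
Averaging over $i$ gives $c^{\rm OR}-1=O_P(\tau/\sqrt N)+(\frac12+o_P(1))N\tau^2$. The first term is negligible because $M\ll N^3$. The same expansion gives
\[
v:=\frac1N\sum_i(|\widehat z_i|-c^{\rm OR})^2=O_P(\tau^2+N^2\tau^4).
\]

Up to additive and multiplicative constants, the least squares loss is $N^{-1}\sum_i\|\widehat z_i-c'a_i'\|_{\overline\Gamma_i}^2$. At $a_i'=\widehat z_i/|\widehat z_i|$ and $c'=c^{\rm OR}$, it is at most $(1+\delta)v=o_P(1)$. For $c'<0$, positivity of the entries makes it at least $1-o_P(1)$. For $c'\ge0$, it is at least $(1-\delta)\big(v+(c'-c^{\rm OR})^2\big)$. Hence
\[
(c^{\rm LS}-c^{\rm OR})^2\le\frac{2\delta v}{1-\delta}=o_P(N^2\tau^4),
\]
where the last step uses $M\ll N^3/\log N$.
\end{proof}

\end{document}
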